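\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{BIC for the Number of Chains in Factorial Hidden Markov Models: Consistency and Quadratic Overfitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\sloppy
\maketitle

\begin{abstract}
Factorial hidden Markov models explain a time series as a sum of independent hidden chains and Gaussian noise.
The number of chains is unknown, and the Bayesian information criterion (BIC) is a natural way to select it.
Redundant chains make the model singular, and the number of hidden states is exponential in the number of parameters, so the usual justifications of BIC do not apply.
The present paper studies its consistency for binary chains with unrestricted transition probabilities.
When the true weights are distinct up to sign, BIC is strongly consistent if it searches at most $(\ln n)/100$ chains, where $n$ is the sample size.
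It is also consistent with no limit on the number of chains if the noise level is kept above a small negative power of $n$.
Without such restrictions it fails.
Once $K$ exceeds a multiple of $\ln n\ln\ln n$, the maximum log-likelihood ratio of $K$ chains has the exact order $K^2$, although there are only $O(K)$ parameters, and the estimate diverges almost surely.
A quadratic term in the penalty restores consistency, and this order is necessary.
\newline
{\bf Keywords:}
factorial hidden Markov models, order estimation, BIC, free energy, singular models
\end{abstract}

\section{Introduction}
Factorial hidden Markov models \cite{GJ} have a multidimensional latent variable.
Each coordinate is a Markov chain, the chains move independently, and their contributions are added in the observation.
In source separation and energy disaggregation, for example, a binary chain indicates whether one source is active \cite{VanGael,Kolter}.
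The number of chains is then a quantity of direct interest, and it is natural to ask whether BIC \cite{Schwarz} recovers it.

For some simpler models, BIC is known to be consistent even without a prior bound on the order.
Csisz\'ar and Shields proved this for Markov chains \cite{CS}, and Gassiat and van Handel proved it for location mixtures \cite{GvH}.
Penalties of order $\ln\ln n$ have also been justified for these models \cite{vH,GvH}.

Hidden Markov models (HMMs) are harder.
Their likelihood ratio statistic diverges when there is a redundant state \cite{GK}, and the consistency of BIC, even with a prior bound, is recorded as an open problem in \cite{GvH}.
Coding inequalities give consistent estimators, but with penalties heavier than BIC \cite{LN,GB,CGG}.
Consistency of BIC for nested general HMMs has been obtained under regularity conditions that yield a Laplace approximation \cite{YBS,GHMM}.
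A model with a redundant chain is not regular, since the transition probabilities of a chain with zero weight are not identifiable.

The factorial structure adds a further difficulty.
A model with $K$ binary chains has $2^K$ states, while its penalty is linear in $K$.
Bounds expressed through the number of states are therefore of little use when the search range grows.

In the present paper, we answer the consistency question for Gaussian factorial models with binary chains.
BIC is consistent under a logarithmic limit on the number of chains or a polynomial lower limit on the noise level.
In contrast to the results of \cite{CS,GvH}, some limit is indispensable.
Redundant chains can replace the Gaussian noise by a density that is nearly the same in total variation but has an exponentially high spike.
Each further chain can then move the spike onto one observation.

The positive results compare the free energies of complete and incomplete data.
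The difference of these two quantities was used in \cite{Yamazaki} to measure the error of estimating latent variables with redundant dimensions; here it bounds the likelihood ratio.
Our complete-data estimate is a coding inequality of the kind found in \cite{LN,GB,CGG}.
The improvement down to BIC comes from the incomplete data, whose free energy is governed by the prior mass near the true distribution, as in singular learning theory \cite{Watanabe}.

Section \ref{sec:model} defines the model and the estimator, and Section \ref{sec:results} states the results.
Sections \ref{sec:upper} and \ref{sec:lower} bound the likelihood ratio from above and below, and Section \ref{sec:proofs} derives the theorems.
Sections \ref{sec:dis} and \ref{sec:conc} contain a discussion and the conclusions.

\section{Order Selection in Factorial Models}
\label{sec:model}
This section introduces the learning model, the true model, and the criterion.

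\subsection{Model Settings}
The learning model with $K\ge0$ chains is
\begin{align}
X_t=w_0+\sum_{k=1}^K w_kY_{tk}+\sigma\varepsilon_t\in\mathbb R^M,
\end{align}
where the $\varepsilon_t$ are independent standard Gaussian vectors, independent of the latent variables $Y_t=(Y_{t1},\dots,Y_{tK})\in\{0,1\}^K$.
The chains move independently.
The $k$th one goes from $0$ to $1$ with probability $a_k$ and from $1$ to $0$ with probability $b_k$.
For a fixed $W>0$, the parameter $\theta$ consists of
\[
w_0,\dots,w_K\in[-W,W]^M,\qquad \sigma>0,\qquad a_k,b_k\in[0,1].
\]
Its dimension is $d_K=(M+2)K+M+1$.
The density of $X^n=(X_1,\dots,X_n)$ is written as $p(X^n|\theta,\nu)$, where $\nu$ is the law of $Y_1$.
We allow any $\nu$; the results are unchanged if it is required to be stationary.
We use the notation
\[
\lambda_k=1-a_k-b_k,\qquad m_k=\frac{a_k}{a_k+b_k},\qquad v_k=|w_k|^2m_k(1-m_k),
\]
with $m_k=0$ if $a_k=b_k=0$.

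The true model is a stationary model of this form with $K^*\ge0$ chains, where $w_k^*\ne0$ and $0<a_k^*,b_k^*<1$ for $1\le k\le K^*$.
Its density is $q(X^n)$, and $d^*=d_{K^*}$.
For the consistency statements only, we assume
\begin{description}
\item[(A)] $w_k^*\ne\pm w_l^*$ for $1\le k<l\le K^*$.
\end{description}

\subsection{The Criterion}
For $0\le s\le1$, define the maximum log-likelihood ratio
\begin{align}
R_n(K,s)=\sup_{\theta,\nu:\ \sigma\ge s}\ln\frac{p(X^n|\theta,\nu)}{q(X^n)}.
\end{align}
It is nondecreasing in $K$, because chains of zero weight can be added.
Given a \emph{cutoff} $\kappa_n\in\mathbb N\cup\{\infty\}$ and a \emph{floor} $s_n\in[0,1]$, the BIC estimate $\hat K_n$ is the smallest maximizer of
\begin{align}
R_n(K,s_n)-\frac{d_K}{2}\ln n\qquad(0\le K\le\kappa_n).\label{eq:bic}
\end{align}
We put $\hat K_n=\infty$ if there is no maximizer.
The estimate does not depend on $q$.
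It is \emph{strongly consistent} if $\hat K_n\to K^*$ almost surely.

The word \emph{eventually} means almost surely for all sufficiently large $n$.
The positive constants $C$ and $c$ may change from line to line.
They depend only on $M$, $W$, and the true model, except in Section \ref{sec:fixed}, where they may also depend on $K$.

\section{Asymptotic Behavior of the Criterion}
\label{sec:results}
We first give two situations in which BIC is valid.
\begin{theorem}
\label{th:cons}
Assume {\bf (A)}, $\kappa_n\to\infty$, and $s_n\to0$.
BIC is strongly consistent in each of the following cases:
\begin{description}
\item[(i)] $\kappa_n\le(\ln n)/100$, where $s_n=0$ is allowed;
\item[(ii)] $s_n\ge n^{-1/(50M)}$, where $\kappa_n=\infty$ is allowed.
\end{description}
\end{theorem}
Neither case needs a known bound on $K^*$ or $\sigma^*$.
Slightly beyond the range in {\bf (i)}, the likelihood ratio is no longer proportional to the number of parameters.
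\begin{theorem}
\label{th:quad}
There is a constant $C_0$ such that, eventually,
\begin{align}
\frac{K^2}{60}\le R_n(K,0)\le3K^2
\qquad\text{for all}\quad C_0\ln n\ln\ln n\le K\le\frac{n}{\ln n}.
\end{align}
\end{theorem}
\begin{theorem}
\label{th:incons}
There is a constant $C_0'$ such that $\hat K_n\to\infty$ almost surely whenever
$\kappa_n\ge C_0'\ln n\ln\ln n$ and $s_n\le n^{-C_0'}$.
If in addition $s_n=0$ and $\kappa_n\le n/\ln n$, then $\hat K_n\ge\kappa_n/20$ eventually.
\end{theorem}
Thus, without a cutoff, the critical order of $\ln(1/s_n)$ is exactly $\ln n$.
Without a floor, the critical cutoff is $\ln n$ up to a factor of order $\ln\ln n$.
The necessary correction of the penalty is also determined.
\begin{corollary}
\label{cor:pen}
Let $s_n=0$ and $\kappa_n=\lfloor n/\ln n\rfloor$, and replace the penalty in Eq.~(\ref{eq:bic}) by $\frac{d_K}{2}\ln n+\eta K^2$.
If $\eta\ge3$ and {\bf (A)} holds, the estimate is strongly consistent.
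If $0\le\eta<1/60$, it diverges almost surely.
\end{corollary}

\section{Upper Bounds on the Likelihood Ratio}
\label{sec:upper}
In this section, we bound $R_n(K,s)$ first uniformly in $K$ and then more sharply for each fixed $K$.

\subsection{Range of the Noise Level}
Keeping only the true hidden path in $q(X^n)$ and using the law of large numbers, we find that eventually
\begin{align}
q(X^n)\ge e^{-Cn},\qquad \sum_{t\le n}|X_t|^2\le Cn.\label{eq:basic}
\end{align}
We call $(\theta,\nu)$ \emph{competitive} if $p(X^n|\theta,\nu)\ge e^{-n}q(X^n)$.
All our upper bounds on $R_n$ exceed $-n$, so only competitive pairs need to be considered.
\begin{lemma}
\label{lem:sigma}
There are constants $\bar\sigma\ge\max\{1,\sigma^*\}$ and $0<c<1$ such that, eventually, every competitive pair satisfies $\sigma\le\bar\sigma$, and every competitive pair with $K\le n/\ln n$ satisfies $\sigma^M\ge c\,8^{-K}$.
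\end{lemma}
{\bf (Proof):}
Let $D_t$ be the distance from $X_t$ to the nearest of the $2^K$ means $w_0+\sum_kw_ky_k$. Then
\begin{align}
p(X^n|\theta,\nu)\le(2\pi\sigma^2)^{-nM/2}\exp\Big(-\sum_tD_t^2/(2\sigma^2)\Big).\label{eq:crude}
\end{align}
By Eq.~(\ref{eq:basic}), a competitive pair has $\sigma\le\bar\sigma$ and
$\sum_tD_t^2\le2n\sigma^2(C+M\ln(1/\sigma))\le Cn\sigma^{4/3}$.
Hence $D_t\le C\sigma^{2/3}$ for at least half of the times.

Let $\delta^M=c_04^{-K}$ for a small constant $c_0$.
Rounding the weights to a grid with at most
\[
(C(K+1)/\delta)^{M(K+1)}\le(C16^K/c_0)^{K+1}
\]
points changes every mean by at most $\delta$.
Given the true hidden path, the $X_t$ are independent with bounded densities.
For one grid point, the probability that at least half of them lie within $2\delta$ of a mean is therefore at most $2^n(Cc_02^{-K})^{n/2}$.
When $K+1\le n/8$, the union bound over the grid is at most $C^nc_0^{3n/8}\le e^{-n}$.
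We sum over $K$ and apply the Borel--Cantelli lemma.
Eventually, every competitive pair with $K\le n/\ln n$ has $C\sigma^{2/3}>\delta$, which proves the claim.
{\bf (End of Proof)}

\subsection{Free Energy Functions}
We introduce a prior $\Pi_K$ as a tool for the proofs.
Its coordinates are independent: each $w_k$ is uniform on $[-2W,2W]^M$, $\sigma^2$ is uniform on $(0,2\bar\sigma^2)$, and $a_k$ and $b_k$ follow $\mathrm{Beta}(1/2,1/2)$.
With $Y_1$ uniform, define
\[
Z_K(X^n,Y^n)=\int p(X^n,Y^n|\theta)\,\Pi_K(d\theta),\qquad Z_K(X^n)=\sum_{Y^n}Z_K(X^n,Y^n).
\]
Their negative logarithms are the free energies of the complete and the incomplete data.
For an event $E$, we write $Z_K(E)=\int\Pr_\theta(E)\,\Pi_K(d\theta)$.
The complete data give the following estimate.
\begin{lemma}
\label{lem:complete}
For large $n$, all $K$, and all $(\theta,\nu)$ with $\sigma\le\bar\sigma$,
\begin{align}
p(X^n|\theta,\nu)\le C^{K+1}n^{d_K/2}\sigma^{-M(K+1)-2}Z_K(X^n).\label{eq:complete}
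\end{align}
For $K<n$, there is also a probability density $Z'_{K,n}$ such that, under Eq.~(\ref{eq:basic}), the same bound holds with $Z_K$ replaced by $(K+1)^{-M(K+1)/2}Z'_{K,n}$.
\end{lemma}
{\bf (Proof):}
We prove the bounds for a fixed path $Y^n$ and then sum over the paths.
Replacing $\nu$ by the uniform law costs a factor $2^K$.
The maximum Bernoulli likelihood of at most $n$ trials is at most $2\sqrt n$ times its $\mathrm{Beta}(1/2,1/2)$ mixture \cite{WST}.
The $2K$ transition probabilities thus cost $(4n)^K$.

For the Gaussian factor, obtain $w'$ by adding independent uniform variables on $[-\sigma/\sqrt n,\sigma/\sqrt n]$ to all coordinates of the weights.
Let $\sigma'^2=\sigma^2/(1+U)$, where $U$ is independent and uniform on $[-n^{-1/2},n^{-1/2}]$.
The expected residual sum of squares increases by at most $M(K+1)\sigma^2/3$.
Moreover, $E[\sigma'^{-2}]=\sigma^{-2}$ and $E\ln(1+U)\ge-1/(3n)$.
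By Jensen's inequality, the Gaussian likelihood at $(w,\sigma)$ is at most $C^{K+1}$ times its average at $(w',\sigma')$.
The density of $(w',\sigma'^2)$ with respect to the prior is at most
$C^{K+1}(\sqrt n/\sigma)^{M(K+1)}\sqrt n/\sigma^2$.
This proves Eq.~(\ref{eq:complete}).

For the second bound, we average over $\sigma'$ as before and treat the weights by a version of the $g$-prior \cite{Zellner}.
Let $H$ be the orthogonal projection of $\mathbb R^{nM}$ onto the linear space of mean vectors available for the path.
Its rank is at most $M(K+1)$.
Put $g=2\bar\sigma^2n/(K+1)\ge\sigma'^2$.
For every $z$ in the range of $H$, the Gaussian densities satisfy
\[
\mathcal N(x|z,\sigma'^2I)\le(g/\sigma'^2)^{M(K+1)/2}e^{|x|^2/(2g)}\,\mathcal N\big(x|0,\sigma'^2(I-H)+gH\big).
\]
The exponential factor is at most $C^{K+1}$ by Eq.~(\ref{eq:basic}).
We define $Z'_{K,n}$ by mixing the last density over the prior laws of the variance and the path.
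{\bf (End of Proof)}

From now on, $N$ denotes the largest power of two not exceeding $n$.
The free energy of the incomplete data is bounded below through typical events.
\begin{lemma}
\label{lem:incomplete}
Let $E_N$ be events determined by $X^N$ that hold eventually. Then, eventually, for all $K$,
\begin{align}
Z_K(X^n)\le(K+1)^2(\ln N)^2Z_K(E_N)\,q(X^n).
\end{align}
\end{lemma}
{\bf (Proof):}
For fixed $N$ and $K$, the sequence $1_{E_N}Z_K(X^n)/q(X^n)$, $n\ge N$, is a nonnegative martingale under the true model, with mean $Z_K(E_N)$.
By the maximal inequality, it ever exceeds $(K+1)^2(\ln N)^2$ times its mean with probability at most $(K+1)^{-2}(\ln N)^{-2}$.
This is summable over $K$ and the powers of two.
{\bf (End of Proof)}

\subsection{A Growing Number of Chains}
We construct a typical event that restricts all chains at once.
It uses the square of an annihilating polynomial, a familiar device in the method of moments \cite{Lindsay}.
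Let $P$ be the monic polynomial with a simple root at each distinct element of $\{0,1,-1,\lambda_1^*,\dots,\lambda_{K^*}^*\}$.
Write $P(z)^2=\sum_{j=1}^Lc_jz^j$, and note that $\sum_jc_j=0$. Define
\[
T_N=\frac1{N-L}\sum_{t=1}^{N-L}\sum_{j=1}^Lc_j\langle X_t,X_{t+j}\rangle,\qquad A_N=\{|T_N|\le N^{-1/4}\}.
\]
The roots $\pm1$ make $T_N$ concentrate however slowly the chains mix.
\begin{lemma}
\label{lem:test}
For large $N$, all $K\le2N^{1/20}$, all $\theta$ in the support of $\Pi_K$, and all $\nu$,
\begin{align}
\Pr\nolimits_{\theta,\nu}\Big(\Big|T_N-\sum_{k=1}^Kv_kP(\lambda_k)^2\Big|>N^{-1/4}\Big)\le e^{-N^{1/4}}.\label{eq:test}
\end{align}
Moreover, for each chain,
\begin{align}
\Pi_K\big(v_kP(\lambda_k)^2\le2N^{-1/4}\big)\le CN^{-1/32}.\label{eq:mass}
\end{align}
\end{lemma}
{\bf (Proof):}
Write $X_t=S_t+\sigma\varepsilon_t$, where $|S_t|\le C(K+1)$.
We split the deviation into four parts and show that each exceeds $N^{-1/4}/4$ in absolute value with probability at most $C\exp(-cN^{1/2}/(K+1)^4)$.
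This is sufficient, since $(K+1)^4\le CN^{1/5}$.

The first part consists of the products $\langle\varepsilon_t,\varepsilon_{t+j}\rangle$.
For each $j\ge1$, they form two families of independent centered subexponential variables, and Bernstein's inequality applies.
The second part is linear in the noise.
Given the path, it is a centered Gaussian variable with variance at most $C(K+1)^2/N$.

Put $U_{tk}=Y_{tk}-m_k$. Since $E[U_{t+1,k}|Y_t]=\lambda_kU_{tk}$ and $\sum_jc_j=0$,
\[
E\Big[\sum_jc_jS_{t+j}\,\Big|\,Y_1,\dots,Y_t\Big]=\sum_lP(\lambda_l)^2w_lU_{tl}.
\]
The third part is the error made by substituting this conditional expectation in $\langle S_t,\sum_jc_jS_{t+j}\rangle$.
Along each residue class of $t$ modulo $L$, the errors are martingale differences bounded by $C(K+1)^2$, and Azuma's inequality applies.

The fourth part is the time average of
$\sum_lP(\lambda_l)^2\{\langle S_t,w_l\rangle U_{tl}-v_l\}$.
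We have $U_{tl}^2=m_l(1-m_l)+(1-2m_l)U_{tl}$.
The expression is therefore a linear combination of terms $P(\lambda_l)^2f(Y_t)$, with coefficients of total absolute value at most $C(K+1)^2$, where $f(Y_t)$ is $U_{tl}$ or $U_{tk}U_{tl}$ with $k\ne l$.
Each $f$ is bounded by one and is an eigenfunction of the transition matrix, with eigenvalue $\lambda=\lambda_l$ or $\lambda_k\lambda_l$. Thus
\[
(1-\lambda)\sum_tf(Y_t)=\sum_t\{f(Y_{t+1})-\lambda f(Y_t)\}+O(1),
\]
and the terms on the right are bounded martingale differences.
Since $P(\lambda_l)^2\le C(1-|\lambda_l|)\le C(1-\lambda)$, Azuma's inequality applies again.
This proves Eq.~(\ref{eq:test}).

For Eq.~(\ref{eq:mass}), we use $v_k\ge|w_k|^2a_kb_k/4$ and the Cauchy--Schwarz inequality under the prior:
\[
E\big[(v_kP(\lambda_k)^2)^{-1/8}\big]\le C\,E\big[|w_k|^{-1/4}\big]\,E\big[(a_kb_k)^{-1/4}\big]^{1/2}E\big[|P(\lambda_k)|^{-1/2}\big]^{1/2}.
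\]
The first two expectations on the right are finite.
The $\mathrm{Beta}(1/2,1/2)$ density is in $L^{3/2}$, so the density of $\lambda_k$ is in $L^3$ by Young's inequality.
The roots of $P$ are simple, so $|P|^{-1/2}\in L^{3/2}[-1,1]$.
The third expectation is then finite as well, and Markov's inequality gives Eq.~(\ref{eq:mass}).
{\bf (End of Proof)}

\begin{lemma}
\label{lem:uniform}
Eventually, for all $K\ge1$ and $0<s\le1$,
\begin{align}
R_n(K,s)\le\Big(\frac{d_K}2-\frac K{42}\Big)\ln n+(K+3)M\ln\frac1s,\label{eq:up1}
\end{align}
and, for all $1\le K\le n/\ln n$,
\begin{align}
R_n(K,0)\le\Big(\frac{d_K}2-\frac K{42}\Big)\ln n+(K+3)(K\ln8+C).\label{eq:up2}
\end{align}
\end{lemma}
{\bf (Proof):}
The true model has $\sum_kv_k^*P(\lambda_k^*)^2=0$, so $A_N$ holds eventually by Eq.~(\ref{eq:test}).
Let $K\le n^{1/20}$.
The terms $v_kP(\lambda_k)^2$ are nonnegative, so $\Pr_\theta(A_N)\le e^{-N^{1/4}}$ unless all of them are at most $2N^{-1/4}$.
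They are independent under the prior. Hence
\[
Z_K(A_N)\le(CN^{-1/32})^K+e^{-N^{1/4}}\le(Cn^{-1/32})^K.
\]
Lemmas \ref{lem:complete} and \ref{lem:incomplete} give Eq.~(\ref{eq:up1}), since $CK+2\ln\ln n=o(K\ln n)$.

Let $n^{1/20}<K<n$.
By Markov's inequality and the Borel--Cantelli lemma, eventually $Z'_{K,n}(X^n)\le n^3q(X^n)$ for all such $K$.
The second bound of Lemma \ref{lem:complete} gives Eq.~(\ref{eq:up1}), because $(K+1)^{-M(K+1)/2}\le n^{-K/40}$.
For $K\ge n$, Eq.~(\ref{eq:crude}) gives $R_n(K,s)\le nM\ln(1/s)+Cn$, which suffices.

Finally, Lemma \ref{lem:sigma} allows us to take $s^M=c\,8^{-K}$, and Eq.~(\ref{eq:up2}) follows.
{\bf (End of Proof)}

\subsection{A Fixed Number of Chains}
\label{sec:fixed}
When $K$ is close to $K^*$, we must also recover the term $\frac{d^*}2\ln n$.
Throughout this subsection, $K$ is fixed and {\bf (A)} holds.

Let $\psi_{\theta,\nu}(\xi)$ be the characteristic function of $(X_1,\dots,X_{L+1})$, and let $\psi^*$ be the true one.
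For a stationary model with $K^*$ chains, we write $\psi_\beta$, where $\beta=(w_0,\sigma^2,\chi)\in\mathbb R^{d^*}$ and $\chi=(w_k,a_k,b_k)_{1\le k\le K^*}$.
Exchanging the labels $0$ and $1$ of a chain replaces its triple by $(-w_k,b_k,a_k)$ and shifts $w_0$.
We call $\chi$ a \emph{copy} if it is obtained from the true triples by such exchanges.
\begin{lemma}
\label{lem:ident}
{\bf (a)} Suppose that $\sigma\ge0$, that $\nu$ is invariant under $\theta$, and that $\psi_{\theta,\nu}=\psi^*$.
Then some $K^*$ chains of $\theta$, suitably ordered, form a copy.

{\bf (b)} Let $\chi$ be a copy. If the derivative of $\ln\psi_\beta(\xi)$ in a direction $\dot\beta$ vanishes for all $\xi$ near zero, then $\dot\beta=0$.
\end{lemma}
{\bf (Proof):}
(a) The chains with $|\lambda_k|<1$ forget their initial states.
Under an invariant law, they are therefore stationary and independent of one another and of the other chains.
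Up to a constant, the other chains contribute $A+(-1)^tB$, where the random vectors satisfy $(A,B)\sim(A,-B)$.
The trace of the autocovariance at lag $j\ge1$ is
\[
\sum_{|\lambda_k|<1}v_k\lambda_k^j+E|A-EA|^2+(-1)^jE|B|^2.
\]
Let $P_0(z)=P(z)/(z^2-1)$, and combine these traces with the coefficients of $P_0^2$.
The result is zero for the true model, whereas here it is a sum of nonnegative terms.
Since $P_0(\pm1)\ne0$, $A$ is constant and $B=0$.
We absorb these chains, and those with $v_k=0$, into $w_0$.

Put $\Lambda(z)=\ln(1+e^z)$, and define $h_k$ by $m_k=\Lambda'(h_k)$ for the remaining chains.
For $u\in\mathbb R^M$, let $\alpha_k=\langle u,w_k\rangle$.
The derivatives of $\ln E\exp(z\langle u,X_1\rangle+z'\langle u,X_2\rangle)$ with respect to $z$ and $z'$, at $z'=0$, are
\begin{align*}
F(z)&=\langle u,w_0\rangle+\sigma^2|u|^2z+\sum_k\alpha_k\Lambda'(\alpha_kz+h_k),\\
G(z)&=\text{constant}+\sum_k\lambda_k\alpha_k\Lambda'(\alpha_kz+h_k).
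\end{align*}
Both are meromorphic on $\mathbb C$.
Choose $u$ so that $\langle u,\cdot\rangle$ is injective on the finite set $\{0,\pm w_k,\pm w_l^*\}$.
Exchange labels in both models so that all $\alpha_k$ and $\alpha_l^*$ are positive.

The $k$th term in the sum for $F$ has poles of residue one at $(-h_k+(2j+1)\pi i)/\alpha_k$, $j\in\mathbb Z$.
The poles nearest to the real axis thus determine the pairs $(\alpha_k,h_k)$ with the largest $\alpha_k$, with multiplicity.
Subtracting these terms and repeating, we see that the two models have the same pairs.
By the choice of $u$, the corresponding weights agree.
By {\bf (A)}, the $\alpha_k$ are distinct, so the residues of $G$ determine the $\lambda_k$ in decreasing order of $\alpha_k$.
Finally, $(h_k,\lambda_k)$ determines $(a_k,b_k)$.

(b) Choose $u$ such that the $|\alpha_k|$ are distinct and nonzero.
The directional derivatives $\dot F$ and $\dot G$ vanish identically by analytic continuation.
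The $k$th chain contributes
\[
\dot\alpha_k\Lambda'(\alpha_kz+h_k)+\alpha_k(\dot\alpha_kz+\dot h_k)\Lambda''(\alpha_kz+h_k)
\]
to $\dot F$.
For the largest $|\alpha_k|$, all other terms are regular at $z_k=(-h_k+\pi i)/\alpha_k$.
The coefficient of the double pole must vanish, so $\dot\alpha_kz_k+\dot h_k=0$.
Since $z_k$ is not real, $\dot\alpha_k=\dot h_k=0$.
We repeat this for the other chains.
The affine part of $\dot F$ then shows that the derivatives of $\langle u,w_0\rangle$ and $\sigma^2$ vanish, and the poles of $\dot G$ give $\dot\lambda_k=0$.
The admissible vectors $u$ span $\mathbb R^M$, so $\dot\beta=0$.
{\bf (End of Proof)}

\begin{lemma}
\label{lem:fixed}
For each fixed $K\ne K^*$, eventually,
\begin{align}
R_n(K,0)\le
\begin{cases}
-c(\ln n)^2&(K<K^*),\\[1mm]
\big(\frac{d_K-d^*}2-\frac1{33}\big)\ln n&(K>K^*).
\end{cases}
\end{align}
\end{lemma}
{\bf (Proof):}
Let $\hat\psi_N$ be the empirical characteristic function of the windows $(X_t,\dots,X_{t+L})$, $t\le N-L$.
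Enumerate the rational vectors as $\xi_1,\xi_2,\dots$, put $\delta_N=(\ln N)/\sqrt N$, and define
\[
B_N=\{|\hat\psi_N(\xi_j)-\psi^*(\xi_j)|\le\delta_N\text{ for all }j\le N\}.
\]
Under the true model, reveal $(Y_t,\varepsilon_t)$ one time at a time.
The chains forget geometrically, so each step changes the conditional expectation of $\hat\psi_N(\xi)$ by at most $C/N$.
Azuma's inequality bounds the probability of each deviation by $Ce^{-c(\ln N)^2}$.
Thus $B_N$ holds eventually.

\emph{Step 1: local coordinates.}
Take a ball of vectors $\xi$ around zero so small that $|\psi_\beta(\xi)-1|\le1/2$ on the support of the prior, and that $|e^{i\langle\xi,z\rangle}-1|\le1/2$ for every window $z$ of a sum of at most $K$ weighted chains.
Fix a copy.
By Lemma \ref{lem:ident}(b), we can select $d^*$ real or imaginary parts of $\ln\psi_\beta(\xi)$, at rational $\xi$ in this ball, that form a map $\Psi$ with an invertible Jacobian at the copy.
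The Jacobian does not depend on $(w_0,\sigma^2)$.
Hence
\begin{align}
|\Psi(\beta)-\Psi(\beta')|\ge c|\beta-\beta'|\label{eq:lip}
\end{align}
whenever $\chi$ and $\chi'$ lie in a small open ball around the copy.
We take this ball so that the transition probabilities stay away from $0$ and $1$.
Let $V$ be the union of these balls over the $2^{K^*}$ copies.
Let $\Theta_V$ be the set of $\theta$ for which some ordered choice of $K^*$ chains lies in $V$.
It is empty if $K<K^*$.

\emph{Step 2: localization.}
We claim that, for large $N$, $\Pr_\theta(B_N)\le e^{-(\ln N)^2}$ for all $\theta\notin\Theta_V$ in the support of the prior.
Otherwise, there are counterexamples $\theta_N$ along a subsequence, and we may assume $\theta_N\to\theta$, where $\sigma=0$ is allowed.
Let $\hat\nu$ be the empirical law of $Y_1,\dots,Y_{N-L}$, and let $Q_N$ be the joint transition matrix of $\theta_N$.
Apply Azuma's inequality under $\theta_N$, along the residue classes modulo $L+1$.
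Outside an event of probability $CNe^{-c\sqrt N}$,
\[
|\hat\nu Q_N-\hat\nu|\le N^{-1/4},\qquad
\max_{j\le N}|\hat\psi_N(\xi_j)-\psi_{\theta_N,\hat\nu}(\xi_j)|\le N^{-1/4}.
\]
For large $N$, some outcome satisfies these inequalities together with $B_N$.
A limit point $\nu$ of the corresponding $\hat\nu$ is invariant under $\theta$ and satisfies $\psi_{\theta,\nu}=\psi^*$.
Lemma \ref{lem:ident}(a) then gives $\theta_N\in\Theta_V$ for large $N$, which is a contradiction.

\emph{Step 3: prior mass.}
Let $K>K^*$.
Fix one of the finitely many choices of $K^*$ chains and one ball of $V$.
Let $\beta$ consist of $w_0$, $\sigma^2$, and the parameters of these chains.
We condition on the parameters and the entire paths of the other chains, which are independent of $\beta$ under the prior.
Let $\tilde\psi$ be the empirical characteristic function of the windows of their weighted sum.
At the selected $\xi$, we have $|\tilde\psi(\xi)|\ge1/2$.

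When $\chi$ lies in the ball, the conditional mean of $\hat\psi_N(\xi)$ is $\psi_\beta(\xi)\tilde\psi(\xi)+O(1/N)$, and the martingale bound at the start of the proof applies uniformly.
Thus the conditional probability of $B_N$ is at most $Ce^{-c(\ln N)^2}$ unless
\[
|\psi_\beta(\xi)-\psi^*(\xi)/\tilde\psi(\xi)|\le C\delta_N
\]
at all the selected $\xi$.
By Eq.~(\ref{eq:lip}), such $\beta$ form a set of diameter at most $C\delta_N$.
Its prior mass is at most $C\delta_N^{d^*}$, whatever the conditioned paths are.

In addition, $\Pr_\theta(A_N)\le e^{-N^{1/4}}$ unless the parameters of each of the other chains belong to the event in Eq.~(\ref{eq:mass}).
Integrating over the prior and using Step 2, we obtain
\[
Z_K(A_N\cap B_N)\le C\delta_N^{d^*}N^{-1/32}+Ce^{-c(\ln N)^2}\qquad(K>K^*).
\]
For $K<K^*$, Step 2 gives $Z_K(A_N\cap B_N)\le e^{-(\ln N)^2}$.
Since $K$ is fixed, competitive values of $\sigma$ are bounded away from zero by Lemma \ref{lem:sigma}.
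Lemmas \ref{lem:complete} and \ref{lem:incomplete} now give both bounds.
{\bf (End of Proof)}

\section{Lower Bound on the Likelihood Ratio}
\label{sec:lower}
In this section, we construct parameters that overfit.
Every added chain has $a_k+b_k=1$, so it is a sequence of independent Bernoulli variables.
Assumption {\bf (A)} is not used.

\subsection{Matching of Cumulants}
The following quadrature formula will allow us to prescribe many cumulants of a sum of Bernoulli variables.
The topological method for equal-weight quadrature is taken from \cite{BRV,Kane}.
\begin{lemma}
\label{lem:quadrature}
Let $J\ge2$ and $\mu\ge4J$, and let $g$ be a measurable function on $(0,1)$ with $\mu/2\le g\le2\mu$.
For every integer $D\ge5\mu\ln(80J^2)$, there are $p_1,\dots,p_D\in[0,1]$ such that
\begin{align}
\sum_{k=1}^Dp_k(1-p_k)Q(p_k)=\int_0^1Q(p)g(p)\,dp
\end{align}
for all polynomials $Q$ of degree at most $J$.
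\end{lemma}
{\bf (Proof):}
Write $F_Q(p)=p(1-p)Q(p)$, and suppose first that $\int_0^1|Q|=1$.
We use two classical inequalities \cite{DL}.
Markov's inequality $\|Q'\|_\infty\le2J^2\|Q\|_\infty$ on $[0,1]$ implies $\|Q\|_\infty\le4J^2$.
The Bernstein--Zygmund inequality states that $\|S'\|_1\le j\|S\|_1$ for a trigonometric polynomial $S$ of degree $j$.
Applied to $F_Q((1-\cos t)/2)$, it bounds the total variation of $F_Q$ by
\[
(J+2)\int_0^1\sqrt{p(1-p)}\,|Q(p)|\,dp\le J.
\]

Let $I=\int_0^1\max\{Q,0\}$, and note that $\max F_Q\ge F_Q(0)=0$.
The two end intervals of length $1/(80J^2)$ contribute at most $1/10$ to $I$.
The rest contributes at most $2\ln(80J^2)\max F_Q$. Therefore,
\begin{align}
\int_0^1Qg\le\frac\mu2(5I-1)\le D\max F_Q-J.\label{eq:slack}
\end{align}

For any $Q$ in the ball $\int|Q|\le1$, let $p_k(Q)$ be the $(k-\frac12)/D$ quantile of the density on $[0,1]$ proportional to $\exp(bF_Q)$.
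These points depend continuously on $Q$.
The $F_Q$ are equicontinuous, so we can fix $b$ so large that the mean of $F_Q$ under this density is always at least $\max F_Q-1/(2D)$.
The midpoint rule with $D$ points has error at most $1/(2D)$ times the total variation of the integrand.
We apply it to $F_Q$ composed with the quantile function.
On the boundary of the ball, Eq.~(\ref{eq:slack}) yields
\[
\sum_kF_Q(p_k(Q))\ge D\max F_Q-\frac12-\frac J2>\int_0^1Qg.
\]
Define the linear functional $\mathcal E_Q(\tilde Q)=\sum_kF_{\tilde Q}(p_k(Q))-\int\tilde Qg$ on the polynomials of degree at most $J$.
The map $Q\mapsto\mathcal E_Q$ is continuous on the ball, and $\mathcal E_Q(Q)>0$ on its boundary.
By Brouwer's theorem, $\mathcal E_Q=0$ for some $Q$.
The points $p_k(Q)$ have the required property.
{\bf (End of Proof)}

\subsection{A Nearly Gaussian Density with a Spike}
Let $\phi$ be the density of $\mathcal N(0,\sigma^{*2})$ on $\mathbb R$.
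We use two groups of variables.
The first has random weights and is analyzed by averaging its Fourier transform, as is customary for Bernoulli convolutions \cite{PSS}.
The second corrects the cumulants of the first.
It is related to the representation of the discrete normal law by Bernoulli variables with equally spaced logits (cf.\ \cite{Kemp}).
\begin{lemma}
\label{lem:spike}
There is a constant $C$ such that the following holds for large $n$ and every integer $r$ with $C\ln n\le r\le n$.
Put $\sigma=0.4^r$.
There is a sum of at most $2r+C\ln n\ln\ln n$ independent Bernoulli variables, with weights in $[-W,W]$, whose convolution with $\mathcal N(0,\sigma^2)$ has a density $f$ satisfying
\begin{align}
\|f-\phi\|_1\le n^{-11},\qquad f(0)\ge1.25^r/n.
\end{align}
\end{lemma}
{\bf (Proof):}
Put $J=\lceil30\ln n\rceil$, $T=C'\sqrt{\ln n}$, $\omega=1/(2T)$, $\rho=\sigma^*/4$, and $\tau^2=(\sigma^{*2}-\sigma^2)/2$.
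We choose $C'$ large first and $C$ large afterwards.
For large $n$, $\tau^2\ge\sigma^{*2}/4$, so $\mu=\tau^2/\omega^2$ satisfies $4J\le\mu=O(\ln n)$.

\emph{Step 1: high frequencies.}
Let $\gamma_1,\dots,\gamma_r$ be independent and uniform on $[0,\rho/\sqrt r]$.
With $x=\rho t/\sqrt r$,
\[
E\cos^4(\gamma_kt)=\frac38+\frac{\sin2x}{4x}+\frac{\sin4x}{32x}.
\]
This is at most $0.39$ for $|x|\ge20$.
It is smaller than one for $x\ne0$ and equals $1-\frac23x^2+O(x^4)$ near zero, so it is at most $e^{-cx^2}$ for $|x|\le20$.
Taking the expectation of the following integral, we see that the $\gamma_k$ can be fixed so that
\begin{align}
\int_{|t|>T}e^{-\sigma^2t^2}\prod_{k=1}^r\cos^4(\gamma_kt)\,dt
\le\int_{|t|>T}e^{-c\rho^2t^2}dt+\sqrt\pi\Big(\frac{0.39}{0.4}\Big)^r\le n^{-25}.\label{eq:high}
\end{align}

\emph{Step 2: low frequencies.}
Let $u_k=\gamma_k/\omega$.
Since $r\ge C\ln n$, we have $u_k\le1/4$.
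Also, $\sum_ku_k^2\le\rho^2/\omega^2\le\mu/4$. Define
\[
\Gamma(z)=\frac{\mu z^2}2-\sum_{k=1}^r\ln\cosh(u_kz),\qquad
g(h)=\frac1{2\pi}\int_{-\pi}^\pi\Gamma''(h+iy)\,dy\quad(h\in\mathbb R).
\]
The function $g$ is real and even.
Since $|\cosh z|^2\ge1/2$ for $|\mathrm{Im}\,z|\le\pi/4$, we have $|g-\mu|\le\mu/2$.

Recall that $\Lambda(z)=\ln(1+e^z)$.
The logistic density $\Lambda''$ has the Fourier transform $\pi t/\sinh(\pi t)$.
Averaging $u_k^2/\cosh^2(u_kz)$ over the imaginary shifts multiplies its Fourier transform by $\sinh(\pi t)/(\pi t)$.
Both operations preserve constants.
It follows that $\Gamma''(z)=\int\Lambda''(z+h)g(h)\,dh$ for real $z$.

The $j$th cumulant of a Bernoulli variable with mean $p=\Lambda'(h)$ is $\Lambda^{(j)}(h)$.
Since $dp/dh=p(1-p)$, for $j\ge2$ it has the form $p(1-p)Q_j(p)$, where $Q_j$ is a polynomial of degree $j-2$. Hence
\[
\Gamma^{(j)}(0)=\int\Lambda^{(j)}(h)g(h)\,dh=\int_0^1Q_j(p)\,g\Big(\ln\frac p{1-p}\Big)dp\qquad(j\ge2).
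\]
Lemma \ref{lem:quadrature} provides $D=O(\ln n\ln\ln n)$ independent Bernoulli variables $B_k$ whose sum has the cumulants $\Gamma^{(j)}(0)$ for $2\le j\le J$.
With further independent fair Bernoulli variables $B_k'$, put
\[
\zeta=\omega\sum_{k=1}^DB_k+2\sum_{k=1}^r\gamma_kB_k'.
\]
The cumulant generating function of $\zeta/\omega$ is analytic and $O(n)$ on $|z|\le1$.
Its Taylor coefficients of orders $2,\dots,J$ agree with those of $\mu z^2/2$.
By Cauchy's estimate, the remainder on $|z|\le1/2$ is $O(n2^{-J})=O(n^{-19})$. Thus
\begin{align}
|Ee^{it\zeta}|^2=e^{-\tau^2t^2}\big(1+O(n^{-19})\big)\qquad(|t|\le T).\label{eq:low}
\end{align}

\emph{Step 3: symmetrization.}
Let $\zeta'$ be an independent copy of $\zeta$, and let $f$ be the density of $\zeta-\zeta'+\sigma\varepsilon$, where $\varepsilon$ is an independent standard Gaussian variable.
This uses $2(r+D)$ Bernoulli variables, and all their weights tend to zero.
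The Fourier transform of $f$ is $|Ee^{it\zeta}|^2e^{-\sigma^2t^2/2}$, and $|Ee^{it\zeta}|^2\le\prod_k\cos^2(\gamma_kt)$.
Since $2\tau^2+\sigma^2=\sigma^{*2}$, Eqs.~(\ref{eq:high}) and (\ref{eq:low}) and Plancherel's theorem give $\|f-\phi\|_2\le n^{-12}$. Therefore,
\[
\|f-\phi\|_1=2\int\max\{\phi-f,0\}\le2\sqrt{2n}\,n^{-12}+2\int_{|x|>n}\phi\le n^{-11}.
\]
The sum $\sum_kB_k$ takes at most $D+1$ values, so $\Pr(\zeta=\zeta')\ge2^{-r}/(D+1)$.
We conclude that $f(0)\ge\Pr(\zeta=\zeta')/(\sigma\sqrt{2\pi})\ge1.25^r/n$.
{\bf (End of Proof)}

\subsection{Moving the Spike to the Observations}
\begin{lemma}
\label{lem:lower}
There is a constant $C_1$ such that, eventually,
\begin{align}
R_n(K,s)\ge l\Big\{\frac{Mr}5-(M+2)\ln n\Big\}
\end{align}
for all integers $r,l,K$ and all $s$ satisfying
\[
C_1\ln n\le r\le n,\quad1\le l\le\frac n{\ln n},\quad K\ge2Mr+l+C_1\ln n\ln\ln n,\quad s\le0.4^r.
\]
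\end{lemma}
{\bf (Proof):}
We keep $w_0^*$ and the true chains, set $\sigma=0.4^r$, and add the chains of Lemma \ref{lem:spike} along each coordinate axis.
The noise density $\phi_M=\phi^{\otimes M}$ is thereby replaced by $f_M=f^{\otimes M}$, which does not depend on the data and satisfies $\|f_M-\phi_M\|_1\le n^{-10}$.

Let $S(y)=w_0^*+\sum_kw_k^*y_k$ for $y\in\{0,1\}^{K^*}$.
The set $\{f_M<(1-1/n)\phi_M\}$ has $\phi_M$-probability at most $n^{-9}$.
Each $X_t-S(y)$ follows a fixed finite mixture of translates of $\phi_M$.
By the Cauchy--Schwarz inequality, it falls in this set with probability at most $Cn^{-9/2}$.
A union bound and the Borel--Cantelli lemma show that, eventually,
\begin{align}
f_M(X_t-S(y))\ge(1-1/n)\,\phi_M(X_t-S(y))\label{eq:compare}
\end{align}
for all $t\le n$, all $y$, and all admissible $r$.

Let $Y_t^*$ be the true hidden states, and let $e_t=X_t-S(Y_t^*)$.
Eventually, $e_t\in[-W,W]^M$ for more than $n/\ln n$ times $t\le n$.
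Choose a set $I$ of $l$ such times.
For each $t\in I$, add a chain with weight $e_t$ that equals one with probability $1/n$, independently at each time.
The probability that it equals one at time $t$ only is at least $1/(en)$.
The total number of chains is at most $K$ when $C_1$ is large.

Let $q(y^n)$ be the law of the true chains, and put
\[
\Sigma=\sum_{y^n:\ y_t=Y_t^*\ (t\in I)}q(y^n)\prod_{t\notin I}\phi_M(X_t-S(y_t)).
\]
In the likelihood, we keep only the paths of the true chains that appear in $\Sigma$, together with the path just described for each of the last $l$ chains.
By Eq.~(\ref{eq:compare}),
\[
p(X^n|\theta,\nu)\ge(en)^{-l}f_M(0)^l(1-1/n)^n\,\Sigma.
\]
On the other hand, overwriting a path by $Y_t^*$ at the times in $I$ is at most $2^{K^*l}$-to-one.
It changes $q(y^n)$ by a factor of at most $C^l$, since all true transition probabilities are positive.
As $\phi_M$ is bounded, $q(X^n)\le C^l\Sigma$. Consequently,
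\[
R_n(K,s)\ge l\{Mr\ln1.25-(M+1)\ln n-C\},
\]
and $\ln1.25>1/5$.
{\bf (End of Proof)}

\section{Proofs of the Main Results}
\label{sec:proofs}
{\bf (Proof of Theorem \ref{th:cons}):}
For large $n$, the true parameter is admissible, so $R_n(K^*,s_n)\ge0$.
It suffices to show that, eventually,
\begin{align}
R_n(K,s_n)<\frac{d_K-d^*}2\ln n\qquad\text{for all }K\le\kappa_n,\ K\ne K^*.\label{eq:goal}
\end{align}
In case {\bf (i)}, $K\ln8+C\le(\ln n)/45$ for large $n$.
In case {\bf (ii)}, $M\ln(1/s_n)\le(\ln n)/45$.
In both cases, Lemma \ref{lem:uniform} gives
\[
R_n(K,s_n)\le\Big(\frac{d_K}2-\frac K{42}+\frac{K+3}{45}\Big)\ln n\qquad(1\le K\le\kappa_n).
\]
This implies Eq.~(\ref{eq:goal}) for all $K$ above a constant that depends only on $d^*$.
Lemma \ref{lem:fixed} covers the finitely many other values.
{\bf (End of Proof)}

{\bf (Proof of Theorem \ref{th:quad}):}
In the stated range, $\ln n=o(K)$ uniformly.
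The upper bound follows from Eq.~(\ref{eq:up2}) and $\ln8<3$.
For the lower bound, take $C_0=10C_1$, $r=\lfloor K/(5M)\rfloor$, and $l=\lfloor K/2\rfloor$.
Lemma \ref{lem:lower} applies and gives $R_n(K,0)\ge(1-o(1))K^2/50$.
{\bf (End of Proof)}

{\bf (Proof of Theorem \ref{th:incons}):}
Let $C_0'=\max\{21C_0,C_1+46\}$, and take
\[
K=\lfloor C_0'\ln n\ln\ln n\rfloor,\qquad r=\lceil(C_1+45)\ln n\rceil,\qquad l=\lceil K/2\rceil.
\]
Then $s_n\le0.4^r$ and $Mr/5\ge3(M+2)\ln n$.
Lemma \ref{lem:lower} gives $R_n(K,s_n)\ge(M+2)K\ln n$, so the criterion at $K$ is eventually at least $K\ln n$.
At any fixed number of chains, it is at most $O(\ln n)$ by Eq.~(\ref{eq:up2}) and monotonicity.
Hence $\hat K_n\to\infty$.

Now let $s_n=0$ and $\kappa_n\le n/\ln n$.
By Theorem \ref{th:quad}, the criterion at $\kappa_n$ is at least $(1-o(1))\kappa_n^2/60$.
At every $K\le\kappa_n/20$, it is at most $R_n(\lfloor\kappa_n/20\rfloor,0)\le3\kappa_n^2/400$, which is smaller.
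{\bf (End of Proof)}

{\bf (Proof of Corollary \ref{cor:pen}):}
Let $\eta\ge3$.
We have $(K+3)(K\ln8+C)\le3K^2+C'$ for a constant $C'$.
By Eq.~(\ref{eq:up2}), the modified criterion at $K\ge1$ is at most $-\frac K{42}\ln n+C'$.
At $K^*$, it is at least $-\frac{d^*}2\ln n-\eta K^{*2}$.
This excludes all $K>21d^*$, and Lemma \ref{lem:fixed} excludes the other $K\ne K^*$.

Let $\eta<1/60$.
By Theorem \ref{th:quad}, the modified criterion at $\kappa_n$ is at least $(1/60-\eta-o(1))\kappa_n^2$, whereas it is at most $O(\ln n)$ at each fixed $K$.
{\bf (End of Proof)}

\section{Discussion}
\label{sec:dis}
We first interpret the change in the behavior of BIC and then describe the scope of the results.

\subsection{Two Uses of a Redundant Chain}
Lemma \ref{lem:test} shows that a fitted chain must have a small variance $v_k$ or an eigenvalue near a root of $P$.
Either condition costs a fixed power of $n$ in prior mass.
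This is the margin by which BIC succeeds in Theorem \ref{th:cons}.

The root at zero permits another use of redundancy.
Chains without memory can take over the role of the noise, so that $\sigma$ becomes exponentially small in their number.
Each weight can then be tuned to a number of digits proportional to $K$, and $K$ such weights account for the order $K^2$.
The spike resembles the classical degeneracy of Gaussian mixtures with separate variances \cite{KW}.
Here, however, all states share one variance, and the maximum likelihood is finite throughout the range of Theorem \ref{th:quad}.

\subsection{Scope of the Results}
Assumption {\bf (A)} excludes a set of true parameters of Lebesgue measure zero.
It is used only in Section \ref{sec:fixed}.
Without it, the proof of Theorem \ref{th:cons} still shows that $\hat K_n$ is eventually bounded by a constant depending on $d^*$.

The lower bound adds only chains without memory.
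It therefore applies also to the static linear Gaussian model with independent binary features.
The proof of consistency uses the real eigenvalues of binary chains, and we do not claim it for chains with more states.

\section{Conclusions}
\label{sec:conc}
We have established when BIC selects the number of chains in a binary Gaussian factorial HMM, up to constants in $\ln(1/s_n)$ and a factor $\ln\ln n$ in the cutoff.
A logarithmic cutoff or a slowly decreasing polynomial floor gives strong consistency, with no restriction on the fitted transition probabilities.
Without them, the likelihood ratio is quadratic in the number of chains, and the penalty must be quadratic as well.

The numerical constants have not been optimized.
The factor $\ln\ln n$ arises only in Lemma \ref{lem:quadrature}, and it remains open whether it can be removed from Theorem \ref{th:incons}.

\end{document}
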